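\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\df}{\coloneqq}
\newcommand{\Act}{\mathcal{Z}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rc}{\mathcal{R}}
\newcommand{\sF}{\mathfrak{F}}
\newcommand{\abs}[1]{\lvert#1\rvert}
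\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{Strong solutions of jump diffusions\\ under feedback control of the jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nondegenerate jump diffusions whose jumps are controlled by a
discontinuous feedback law. The main result concerns a Brownian motion to which
one of two L\'evy processes without Gaussian part is added, according to the side
of a threshold on which the state lies. For every such pair, a strong solution
exists, and is then pathwise unique, if and only if an integral formed from the
Wiener--Hopf factors of their difference diverges. When the difference is strictly
stable, there is no strong solution exactly when its index exceeds one and its
negative jumps dominate. Next we consider all nondegenerate Lipschitz models in
$\RR^d$ whose jumps are dominated by a given square integrable function. Piecewise
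constant controls with regular switching surfaces always yield strong solutions if
Grey's integral diverges, and this is sharp for jumps of index less than two.
Arbitrary stationary Markov controls always do so if and only if the jump rate is
finite. Lastly, we exhibit problems with two actions, and a quadratic solution of
the HJB equation, in which no optimal stationary Markov control for the ergodic
criterion has a strong solution, and no control adapted to the noise is optimal for
the discounted criterion.
\end{abstract}

\section{Introduction}\label{S1}
Jump diffusions whose jumps respond to a control arise in insurance, in portfolio
selection, and in queueing. Dynamic programming produces for these models a feedback
law which is merely measurable, and often of bang-bang type, and one then has to
solve the closed-loop equation. If only the drift is controlled, a nondegenerate
Wiener process takes care of this step \cite{Zv74,Ve80,GK96}. Arapostathis,
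Caffarelli, Pang and Zheng \cite{ACPZ19} rely on this fact in their study of ergodic
control with a finite L\'evy measure: they obtain a strong solution under every
Markov control by piecing together diffusions between the jumps. They propose
control dependent jumps as a problem for future work. Such jumps are admitted in
\cite{AB22}, but the L\'evy measure is still finite, and the construction is the same.

Here we ask what remains of this when the L\'evy measure is infinite. Let $W$ be a
standard Wiener process in $\RR^d$, $d\ge1$, and let $\cN$ be an independent Poisson
random measure on $\RR_+\times\RR^m_*$ with intensity $\D t\,\varPi(\D\xi)$ and
compensated measure $\widetilde\cN$. A \emph{stationary Markov control} is a Borel
map $v$ from $\RR^d$ to a compact metric space $\Act$, and the closed-loop equation is
\begin{equation}\label{E-sde}
\D X_t = b\bigl(X_t,v(X_t)\bigr)\,\D t+\sigma(X_t)\,\D W_t
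+\int_{\RR^m_*} g\bigl(X_{t-},v(X_{t-}),\xi\bigr)\,\widetilde\cN(\D t,\D\xi)\,.
\end{equation}
Given a nonnegative $\gamma\in L^2(\varPi)$, we consider the following class of models.

\begin{assumption}\label{A1.1}
The coefficients are Borel measurable, and continuous in $z\in\Act$.
\begin{itemize}
\item[(a)] $b$ and $\sigma$ are Lipschitz in $x$, uniformly in $z$, and $\sigma(x)$ is
nonsingular for every $x$.
\item[(b)] $\abs{g(x,z,\xi)}\le\gamma(\xi)$ and
$\abs{g(x,z,\xi)-g(x',z,\xi)}\le\gamma(\xi)\abs{x-x'}$.
\end{itemize}
\end{assumption}

An equation is called \emph{strongly well posed} if, for every initial point, it has
a strong solution and pathwise uniqueness holds. This property can fail for the
simplest feedback law.

\begin{example}\label{Ex1.2}
Let $L$ be a compensated sum of positive jumps, with L\'evy density $\ell$ on
$(0,\frac12)$, and block the jumps when the state is high:
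\begin{equation*}
\D X_t=\D W_t+\Ind_{\{X_{t-}\le0\}}\,\D L_t\,.
\end{equation*}
Corollary~\ref{C2.8} gives the following. If $\ell(y)=y^{-1-\beta}$, the equation is
strongly well posed for $\beta\le1$, and has no strong solution for $1<\beta<2$.
The dependence on the activity is not monotone: if
$\ell(y)=y^{-3}\abs{\log y}^{-\theta}$, there is no strong solution for $\theta>2$,
but the equation is strongly well posed for $1<\theta\le2$. If instead the jumps are
blocked when the state is low, it is strongly well posed for every $\ell$.
\end{example}

Our main result, Theorem~\ref{T2.6}, settles the question for all threshold equations
\begin{equation}\label{E-thr}
\D X_t=\D W_t+\Ind_{\{X_{t-}>0\}}\,\D L^+_t+\Ind_{\{X_{t-}\le0\}}\,\D L^-_t\,,
\qquad X_0=x\in\RR\,,
\end{equation}
where $L=(L^+,L^-)$ is any L\'evy process in $\RR^2$ without Gaussian part,
independent of $W$. Let $S$ and $-I$ be the supremum and the infimum of
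$Y\df L^+-L^-$ up to an independent exponential time of mean one, and let $I'$ be an
independent copy of $I$. We prove that \eqref{E-thr} is strongly well posed if
\begin{equation}\label{E-test}
\cJ(Y)\df\int_1^\infty\frac{\Exp\,\E^{-\lambda S}}{\Exp\,\E^{-\lambda I}}\;
\Exp\,\E^{-\lambda\abs{I-I'}}\,\D\lambda
\end{equation}
is infinite, and that otherwise it has no strong solution from any initial point.
No symmetry, scaling, monotonicity or moment condition is imposed.

For multidimensional equations with a Brownian component, singular drifts are treated
in \cite{XZ20} under Sobolev regularity of the jump coefficient, which rules out a
discontinuity across a surface, and discontinuous drifts are treated in \cite{PSX21}
for jumps of finite activity. On the line, discontinuous diffusion coefficients go
back to Nakao \cite{Na72} and Le Gall \cite{LG83}. Pathwise uniqueness with irregular
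jump coefficients is known for symmetric stable noise \cite{Ko82,BO08}, and under
conditions of monotonicity or Yamada--Watanabe type \cite{FL10,LM11,LP12}; see also
\cite{XZZ19}. Counterexamples with H\"older coefficients are given in
\cite{Ba82,BBC04}. Processes which switch between two L\'evy dynamics at a level are
known as refracted L\'evy processes, and are constructed for one-sided jumps in
\cite{KL10,NY19}. The work closest to ours is that of Fournier \cite{Fo13}. He applies
powers $\abs{\,\cdot\,}^p$ to the difference of two solutions driven by an asymmetric
stable process, and obtains sufficient conditions in which the skewness of the noise
interacts with the monotonicity of the coefficient. We know of no earlier necessary
and sufficient condition for \eqref{E-thr}.

The proof rests on two observations. The difference of two solutions moves only while
they are on opposite sides of the threshold, and its modulus then evolves as $Y$
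folded at the origin. We compute the resolvent of this folded process in closed form,
and $\cJ(Y)$ is the resolvent of $\E^{-r}/r$ evaluated at zero. On the other hand,
the time spent on opposite sides, weighted by the inverse distance, is an average of
local times at the threshold, so it can be bounded both above and below. Some of the
tools are borrowed. Interpolating between two solutions is a device used in
\cite{Ve80,LG83}. Wiener--Hopf factors were applied to the discrete analogue of the
folded process by Kemperman \cite{Ke74}. Testing a functional of the noise by a small
perturbation is an idea of Tsirelson \cite{Ts97}, and the example in
Section~\ref{S3.2} is in the spirit of \cite{Ts75}.

Section~\ref{S1.1} fixes the notation. Section~\ref{S2} proves the test
\eqref{E-test} and evaluates it. Section~\ref{S3} deals with \eqref{E-sde}, first for
piecewise constant controls and then for arbitrary ones. It shows in particular that
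the finiteness of the L\'evy measure in \cite{ACPZ19,AB22} is necessary if all Markov
controls are to have strong solutions in all models with controlled jumps.
Section~\ref{S4} shows that the failure can occur at the optimal control.

\subsection{Notation}\label{S1.1}
We write $\RR^m_*=\RR^m\setminus\{0\}$, $a\wedge b=\min\{a,b\}$,
$a\vee b=\max\{a,b\}$, and $x^\pm=(\pm x)\vee0$. The relation $f\asymp g$ means that
$f/g$ lies between two positive constants. The constants $C$ and $c$ may change from
line to line. We fix a smooth even probability density $\varphi$ which is positive
exactly on $(-1,1)$, and set
$\varphi_\varepsilon\df\varepsilon^{-1}\varphi(\cdot/\varepsilon)$ and
$f_\varepsilon\df\abs{\,\cdot\,}*\varphi_\varepsilon$. Thus
$f_\varepsilon''=2\varphi_\varepsilon$ and
$\abs{x}\le f_\varepsilon(x)\le\abs{x}+\varepsilon$.

A \emph{weak solution} is a c\`adl\`ag adapted solution on a space with a filtration
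$(\sF_t)$ that satisfies the usual conditions, and relative to which the noise has
independent increments. It is \emph{strong} if it is adapted to the augmented
filtration of the noise. For a stopping time $\tau$ we write
$\Exp_\tau=\Exp[\,\cdot\mid\sF_\tau]$. We use two general facts. First, if the
characteristics are locally bounded and the generator maps $C_c^2$ to bounded
functions, then every c\`adl\`ag solution of the martingale problem has the law of a
weak solution \cite{Ku11}. Second, weak existence and pathwise uniqueness imply strong
existence (the Yamada--Watanabe theorem, see \cite{Ku14}).

\section{Threshold controls}\label{S2}
Throughout this section we consider \eqref{E-thr}.

\begin{definition}\label{D2.1}
Define $\Psi$ by $\Exp\,\E^{ikY_t}=\E^{-t\Psi(k)}$, and for $\re w\ge0$ let
$\kappa(w)\df1/\Exp\,\E^{-wS}$ and $\hat\kappa(w)\df1/\Exp\,\E^{-wI}$.
\end{definition}

We recall the Wiener--Hopf factorization \cite[Chapter~VI]{Be96},
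\cite[Section~45]{Sa99}. It states that
\begin{equation}\label{E-WH}
1+\Psi(k)=\kappa(-ik)\,\hat\kappa(ik)\,,\qquad
\kappa(w)=\exp\int_0^\infty\Exp\bigl[1-\E^{-wY_t};\,Y_t>0\bigr]\,\E^{-t}\,\frac{\D t}{t}\,,
\end{equation}
and $\hat\kappa$ is given by the same formula with $-Y$ in place of $Y$. Both functions
are Laplace exponents of killed subordinators. In particular, they are analytic for
$\re w>0$, continuous for $\re w\ge0$, and
\begin{equation}\label{E-growth}
1\le\abs{\kappa(w)},\,\abs{\hat\kappa(w)}\le C(1+\abs{w})\,.
\end{equation}

\subsection{Occupation estimates}\label{S2.1}
Below, $H=(H^+,H^-)$ is a predictable process with $\abs{H^\pm}\le1$, and
\begin{equation}\label{E-U}
U_t=U_0+M_t+\int_0^t\langle H_s,\D L_s\rangle\,,
\end{equation}
where $M$ is a continuous martingale with $\D\langle M\rangle_t=q_t\,\D t$ and
$\frac12\le q_t\le1$.

\begin{lemma}\label{L2.2}
There exist $C_0,c_0>0$, $t_*\in(0,1]$, and a bounded function $\omega$ with
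$\omega(0+)=0$, depending only on the law of $L$, such that the following hold for all
finite stopping times $\tau$, all $t,\varepsilon\in(0,1]$, and all $a\in\RR$.
\begin{itemize}
\item[\textup{(a)}] If $H$ vanishes on $[0,\tau]$ and $\{s\colon H_s\ne0\}$ has Lebesgue
measure at most $t$, then
\begin{equation*}
\Exp_\tau\Bigl[1\wedge\sup_{u}\Bigl|\int_0^u\langle H_s,\D L_s\rangle\Bigr|\Bigr]
\le\omega(t)\sqrt t\,.
\end{equation*}
\item[\textup{(b)}] $\Exp_\tau\int_\tau^{\tau+t}\varphi_\varepsilon(U_s-a)\,\D s\le C_0\sqrt t$.
Consequently, the expected occupation measure of $U$ on $[\tau,\tau+t]$ has a density
bounded by $C_0\sqrt t$.
\item[\textup{(c)}] If $t\le t_*$ and $\varepsilon\le c_0\sqrt t$, then
$\Exp_\tau\int_\tau^{\tau+t}\varphi_\varepsilon(U_s-a)\,\D s\ge c_0\sqrt t$ on
$\{\abs{U_\tau-a}\le c_0\sqrt t\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varPi$ be the L\'evy measure of $L$. In this proof $\abs{\xi}$ is the $\ell^1$
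norm on $\RR^2$, and $\varsigma(r)\df\int_{\abs{\xi}\le r}\abs{\xi}^2\varPi(\D\xi)$,
which vanishes as $r\searrow0$. Split $L$ into the compensated jumps of size at most
$r$, a drift, and the remaining jumps. In (a), the first part contributes at most
$2\sqrt{t\,\varsigma(r)}$ by Doob's inequality, and the other two at most $C_rt$.
Optimizing over $r\in(0,1]$ gives (a).

For the rest we may take $a=0$. The function
$u_\varepsilon(x)\df f_\varepsilon(x)+1-\sqrt{1+x^2}$ satisfies
\begin{equation}\label{PL2.2A}
\abs{u_\varepsilon'}\le1\,,\qquad
\tfrac12(1\wedge\abs{x})\le u_\varepsilon(x)\le(1\wedge\abs{x})+\varepsilon\,.
\end{equation}
Let $R_\varepsilon(x,y)\df f_\varepsilon(x+y)-f_\varepsilon(x)-yf_\varepsilon'(x)\ge0$.
By It\^o's formula,
\begin{multline}\label{PL2.2B}
\Exp_\tau\bigl[u_\varepsilon(U_{\tau+t})-u_\varepsilon(U_\tau)\bigr]
=\Exp_\tau\int_\tau^{\tau+t}q_s\,\varphi_\varepsilon(U_s)\,\D s\\
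+\Exp_\tau\int_\tau^{\tau+t}\!\int_{\abs{\xi}\le r}
R_\varepsilon\bigl(U_s,\langle H_s,\xi\rangle\bigr)\,\varPi(\D\xi)\,\D s+\mathcal{E}\,.
\end{multline}
Here $\mathcal{E}$ collects the drift, the jumps larger than $r$, and the second order
terms of $\sqrt{1+x^2}$, so that $\abs{\mathcal{E}}\le C_rt$. The left-hand side is at
most $2\,\Exp_\tau[1\wedge\abs{U_{\tau+t}-U_\tau}]\le2(1+\omega(t))\sqrt t$. Taking
$r=1$ we obtain the inequality in (b), and the bound on the density follows as
$\varepsilon\searrow0$.

For $\abs{y}\le\abs{\xi}$ we have
$R_\varepsilon(x,y)\le2\abs{\xi}\int_{-\abs{\xi}}^{\abs{\xi}}\varphi_\varepsilon(x-a)\,\D a$.
So by (b), the double integral in \eqref{PL2.2B} is at most $4C_0\varsigma(r)\sqrt t$.
The conditional second moment of $M_{\tau+t}-M_\tau$ is at least $t/2$, and its fourth
moment is at most $3t^2$. The Paley--Zygmund inequality gives
$\Exp_\tau[1\wedge\abs{M_{\tau+t}-M_\tau}]\ge c_1\sqrt t$ with an absolute constant
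$c_1>0$. By \eqref{PL2.2A} and (a), the left-hand side of \eqref{PL2.2B} is therefore at
least $\frac12(c_1-\omega(t))\sqrt t-\frac32\abs{U_\tau}-\varepsilon$. We obtain (c) by
taking $c_0=c_1/10$, then $r$ small, and then $t_*$ small.
\end{proof}

Now let $X$ and $X'$ solve \eqref{E-thr} on the same filtered space, with the same $L$,
and with Wiener processes $W$ and $W'$ such that $\langle W,W'\rangle$ is
nondecreasing. Set
\begin{equation*}
D\df X-X'\,,\qquad\chi_t\df\bigl|\Ind_{\{X_{t-}>0\}}-\Ind_{\{X'_{t-}>0\}}\bigr|\,,\qquad
U^\theta\df\theta X+(1-\theta)X'\,,\quad\theta\in[0,1]\,.
\end{equation*}
Each $U^\theta$ has the form \eqref{E-U}, and
\begin{equation}\label{E-D}
\D D_t=\D(W-W')_t+\sgn(D_{t-})\,\chi_t\,\D Y_t\,.
\end{equation}
Note that $D_{t-}\ne0$ when $\chi_t=1$. We read $\chi/\abs{D}$ as $0$ when $\chi=0$.

\begin{lemma}\label{L2.3}
Almost surely, for a.e.\ $t$,
\begin{equation}\label{EL2.3A}
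\lim_{\varepsilon\searrow0}\int_0^1\varphi_\varepsilon(U^\theta_t)\,\D\theta
=\frac{\chi_t}{\abs{D_t}}\,,\qquad\text{and}\qquad
\int_0^1\varphi_\varepsilon(U^\theta_t)\,\D\theta\le\frac1{\abs{D_t}}\,.
\end{equation}
Moreover, $\Exp\int_s^{s+1}\chi_t\abs{D_t}^{-1}\,\D t\le C_0$ for every $s\ge0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L2.2}(b), both $X_t$ and $X'_t$ are nonzero for a.e.\ $t$. If $D_t\ne0$,
the integral in \eqref{EL2.3A} is $\abs{D_t}^{-1}$ times the mass of
$\varphi_\varepsilon$ between $X_t$ and $X'_t$, and if $D_t=0$ it equals
$\varphi_\varepsilon(X_t)$. This gives \eqref{EL2.3A}. The last assertion follows from
Lemma~\ref{L2.2}(b) and Fatou's lemma.
\end{proof}

\subsection{The resolvent of the folded process}\label{S2.2}
For $\lambda>0$ and $y\in\RR$ define
\begin{equation}\label{E-Phi}
\Phi_\lambda(y)\df\frac{\hat\kappa(\lambda)}{\kappa(\lambda)}\,\Exp\,\E^{-\lambda\abs{y+I-I'}}
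=\frac{\hat\kappa(\lambda)}{\pi\kappa(\lambda)}\int_\RR
\frac{\lambda\cos(ky)}{(\lambda^2+k^2)\,\abs{\hat\kappa(ik)}^2}\,\D k\,.
\end{equation}
The two expressions agree because $I-I'$ has characteristic function
$\abs{\hat\kappa(ik)}^{-2}$. They show that $\Phi_\lambda$ is continuous, and that
\begin{equation}\label{E-Phi0}
0\le\Phi_\lambda\le\Phi_\lambda(0)\,,\qquad\cJ(Y)=\int_1^\infty\Phi_\lambda(0)\,\D\lambda\,.
\end{equation}

\begin{lemma}\label{L2.4}
Let $\tau\le\tau'$ be bounded stopping times such that $W-W'$ is constant on
$[\tau,\tau']$. Then
\begin{equation}\label{EL2.4A}
\Exp\bigl[\Phi_\lambda(D_\tau)-\Phi_\lambda(D_{\tau'})\bigr]
+\Exp\int_\tau^{\tau'}\chi_t\,\Phi_\lambda(D_t)\,\D t
=\Exp\int_\tau^{\tau'}\chi_t\,\E^{-\lambda\abs{D_t}}\,\D t\,.
\end{equation}
\end{lemma}

\begin{proof}
Since $\Psi(-k)=\overline{\Psi(k)}$, we have
$\re\bigl(\Psi(k\sgn y)\,\E^{iky}\bigr)=\re\bigl(\Psi(k)\,\E^{ik\abs{y}}\bigr)$ for
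$y\ne0$. Thus \eqref{E-D} and It\^o's formula give
\begin{multline}\label{PL2.4A}
\Exp\bigl[\cos(kD_\tau)-\cos(kD_{\tau'})\bigr]+\Exp\int_\tau^{\tau'}\chi_t\cos(kD_t)\,\D t\\
=\Exp\int_\tau^{\tau'}\chi_t\,\re\bigl((1+\Psi(k))\,\E^{ik\abs{D_t}}\bigr)\,\D t\,.
\end{multline}
Let $Q\df\kappa/\hat\kappa$, and for $n\ge2\lambda$ integrate \eqref{PL2.4A} against
\begin{equation*}
p_n(k)\df\frac{\lambda}{\pi Q(\lambda)}\,
\frac{n^2}{(\lambda^2+k^2)(n^2+k^2)\,\abs{\hat\kappa(ik)}^2}\,.
\end{equation*}
By \eqref{E-Phi}, the left-hand side converges to that of \eqref{EL2.4A} as
$n\to\infty$. For the right-hand side we use \eqref{E-WH} and
$\abs{\hat\kappa(ik)}^2=\hat\kappa(ik)\hat\kappa(-ik)$ to obtain
\begin{equation*}
\frac{1+\Psi(k)}{\abs{\hat\kappa(ik)}^2}=Q(-ik)\,.
\end{equation*}
The function $k\mapsto Q(-ik)$ is analytic in the upper half-plane and continuous on
its closure, where it is $O(1+\abs{k})$ by \eqref{E-growth}. So Fubini's theorem
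applies, and we may close the contour in the upper half-plane. The residues at
$i\lambda$ and $in$ give, for $r>0$,
\begin{equation*}
\int_\RR(1+\Psi(k))\,\E^{ikr}p_n(k)\,\D k=\frac{n^2}{n^2-\lambda^2}
\Bigl(\E^{-\lambda r}-\frac{\lambda\,Q(n)}{n\,Q(\lambda)}\,\E^{-nr}\Bigr)\,.
\end{equation*}
As $Q(n)/n$ is bounded, this converges boundedly to $\E^{-\lambda r}$ on $r>0$, and
\eqref{EL2.4A} follows.
\end{proof}

\subsection{The test for strong solvability}\label{S2.3}
Let $\Xi$ denote the noise other than the scalar Wiener process $W$. For \eqref{E-thr}
this is $L$. In view of later applications, we also allow $\Xi$ to consist of a Poisson
random measure from which $L$ is built and of further Wiener processes, all
independent of $W$. A strong solution has the form $X=F(W,\Xi)$, and its restriction to
$[0,t]$ is a.s.\ a function of the noise on $[0,t]$. We enlarge the space and the
filtration by an independent Wiener process $B$.

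\begin{lemma}\label{L2.5}
Let $W'=\int(h\,\D W+h'\,\D B)$, with $h$, $h'$ predictable and $h^2+h'^2=1$. Then
$(W',\Xi)$ has the law of $(W,\Xi)$. If $F(W,\Xi)$ is a strong solution, then
$F(W',\Xi)$ solves the same equation with $W'$ in place of $W$. If
$\Exp\langle W-W'\rangle_t\to0$ for all $t$ along a sequence of such processes, then
$G(W',\Xi)\to G(W,\Xi)$ in probability for every real measurable $G$.
\end{lemma}

\begin{proof}
By L\'evy's theorem, $W'$ is a Wiener process for the filtration enlarged at time zero
by all of $\Xi$. This gives the first assertion, and the second follows from it. For
the third, approximate $G$ in measure by finite sums of products $G_1(W)G_2(\Xi)$ with
$G_1$ bounded and continuous. The error has the same law for $(W',\Xi)$ as for
$(W,\Xi)$, and $W'\to W$ locally uniformly in probability.
\end{proof}

\begin{theorem}\label{T2.6}
Let $L=(L^+,L^-)$ be a L\'evy process in $\RR^2$ without Gaussian part, independent of
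$W$, and let $Y=L^+-L^-$. Equation \eqref{E-thr} has a weak solution for every $x$.
\begin{itemize}
\item[\textup{(a)}] If $\cJ(Y)=\infty$, then \eqref{E-thr} is strongly well posed.
\item[\textup{(b)}] If $\cJ(Y)<\infty$, then for every $x$ there is no strong solution,
and pathwise uniqueness fails.
\end{itemize}
\end{theorem}

\begin{proof}
Replace the two indicators in \eqref{E-thr} by $1\wedge nX_{t-}^+$ and its complement to
one. The resulting Lipschitz equations have solutions $X^n$ of the form \eqref{E-U},
which are tight by Aldous' criterion and Lemma~\ref{L2.2}(a). Let $\Ag^n$ be their
generators and $\Ag$ that of \eqref{E-thr}. For $f\in C_c^2(\RR)$, the functions
$\Ag^nf$ are uniformly bounded and agree with $\Ag f$ outside $(0,1/n)$, and $\Ag f$ is
continuous except at $0$. By Lemma~\ref{L2.2}(b), the expected time that $X^n$ spends
in $(-\varepsilon,\varepsilon)$ over a bounded interval is $O(\varepsilon)$, uniformly
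in $n$. Hence every limit point solves the martingale problem for $\Ag$, and a weak
solution exists. By the Yamada--Watanabe theorem, it remains to prove pathwise
uniqueness in (a) and the absence of a strong solution in (b).

\smallskip\noindent\emph{Proof of \textup{(a)}.}
Let $W'=W$ and $X'_0=X_0$. Put $\Phi^n\df\int_1^n\Phi_\lambda\,\D\lambda$. Integrating
\eqref{EL2.4A} over $\lambda\in(1,n)$ and using Lemma~\ref{L2.3}, we get
\begin{equation*}
\Exp\bigl[\Phi^n(0)-\Phi^n(D_t)\bigr]+\Exp\int_0^t\chi_s\,\Phi^n(D_s)\,\D s\le C_0\,,
\qquad t\le1\,.
\end{equation*}
Both terms are nonnegative by \eqref{E-Phi0}. Therefore
\begin{equation*}
\Phi^n(0)\,\Exp\int_0^1\chi_s\,\D s\le
\int_0^1\Exp\bigl[\Phi^n(0)-\Phi^n(D_s)\bigr]\,\D s
+\Exp\int_0^1\chi_s\,\Phi^n(D_s)\,\D s\le2C_0\,.
\end{equation*}
Since $\Phi^n(0)\to\infty$, we have $\chi=0$ a.e., and so $D=0$ on $[0,1]$ by
\eqref{E-D}. The argument can be repeated on each unit interval.

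\smallskip\noindent\emph{Proof of \textup{(b)}.}
Suppose that $X=F(W,\Xi)$ is a strong solution starting at $x$. By \eqref{E-Phi0}, the
function $u\df\int_1^\infty(\Phi_\lambda(0)-\Phi_\lambda)\,\D\lambda$ is continuous,
with $u(0)=0$ and $0\le u\le\cJ(Y)$. Let $r_*\df c_0\sqrt{t_*}$. By
Lemma~\ref{L2.2}(c), if $\Prob(\abs{X_s-a}\le r_*)>0$, then for each $\varepsilon>0$
there is $s'\ge s$ with $\Prob(\abs{X_{s'}-a}\le\varepsilon)>0$. Moving $a$ from $x$
to $0$ in finitely many steps, we find $t_0\ge0$ such that
$p_0\df\Prob(\abs{X_{t_0}}\le r_*)>0$. Let $T\df t_0+t_*$.

\smallskip\noindent\textbf{Step 1.}
We construct a second solution which is pushed away from $X$ whenever the two nearly
meet. For small $\delta>0$ let $\eta\df\sqrt\delta$, and choose
$\vartheta\in(0,\eta/2)$ such that $u\le\delta$ on $[-\vartheta,\vartheta]$. Let
$\tau_0\df t_0$. Given $\tau_i<T$, let $s_i$ be the first multiple of $\delta$ with
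$s_i\ge\tau_i$, and set
\begin{equation*}
\hat\tau_i\df s_i+\delta\,,\qquad
\tau_{i+1}\df\inf\{t\ge\hat\tau_i\colon\abs{D_t}\le\vartheta\}\,.
\end{equation*}
If $\tau_i\ge T$, the subsequent times are $\infty$. The process $W'$ has the increments
of $B$ on the intervals $(s_i,\hat\tau_i]$ and those of $W$ elsewhere, and
$X'\df F(W',\Xi)$. This is a recursion over the intervals $(j\delta,(j+1)\delta]$: the
choice between $W$ and $B$ on such an interval depends only on $D$ on $[0,j\delta]$,
hence only on $(W,W',\Xi)$ on $[0,j\delta]$. So Lemma~\ref{L2.5} applies. We have
$X'=X$ on $[0,t_0]$, and $\abs{D_{\tau_i}}\le\vartheta$ whenever $\tau_i$ is finite. Let
\begin{equation*}
N\df\#\{i\ge0\colon\tau_i<T\}\le1+t_*/\delta\,,\qquad
\mathcal{G}\df(t_0,T)\cap\bigcup_i(\hat\tau_i,\tau_{i+1})\,.
\end{equation*}
Then $\abs{D}>\vartheta$ on $\mathcal{G}$, and the rest of $(t_0,T)$ is covered by the
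intervals $[\tau_i,\tau_i+2\delta]$, $i<N$.

\smallskip\noindent\textbf{Step 2.}
We claim that
\begin{equation}\label{PT2.6A}
\eta\,\Exp N\to0\qquad\text{as }\delta\searrow0\,.
\end{equation}
Fix $K\ge1$. Let $P_t\df\int_0^t\sgn(D_{s-})\chi_s\,\D Y_s$, and let $\tilde\tau_i$ be the
first time $t$ at which $\int_{\hat\tau_i}^t\chi_s\,\D s=K\delta$. On $\{\tau_i<T\}$,
consider the event $\Gamma_i$ that the increment of $W-B$ over $(s_i,\hat\tau_i]$ lies in
$[2\eta,3\eta]$, and
\begin{equation*}
\abs{P_{\hat\tau_i}-P_{\tau_i}}\le\frac\eta2\,,\qquad
\sup_{\hat\tau_i\le t\le\tilde\tau_i}\abs{P_t-P_{\hat\tau_i}}\le\frac\eta2\,.
\end{equation*}
Given $\sF_{\tau_i}$, the first requirement has a probability $p_1>0$ which is an absolute
constant. By Lemma~\ref{L2.2}(a), the other two fail with conditional probability at
most $2\sqrt2\,\omega(2\delta)+2\sqrt K\,\omega(K\delta)$. Thus
$\Prob(\Gamma_i\mid\sF_{\tau_i})\ge p_1/2$ on $\{\tau_i<T\}$ when $\delta$ is small.

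On $\Gamma_i$, \eqref{E-D} gives $D_{\hat\tau_i}\in[\eta,4\eta]$, and
$D\in[\eta/2,5\eta]$ on $[\hat\tau_i,\tilde\tau_i\wedge\tau_{i+1}]$. If in addition
$\tau_{i+1}<T$, then $\tilde\tau_i<\tau_{i+1}$ since $\vartheta<\eta/2$, and hence
$\int_{\hat\tau_i}^{\tau_{i+1}}\chi_t\abs{D_t}^{-1}\D t\ge K\eta/5$. It follows that
\begin{equation*}
\sum_{i<N}\Ind_{\Gamma_i}\le1+\frac5{K\eta}\int_{t_0}^T\frac{\chi_t}{\abs{D_t}}\,\D t\,.
\end{equation*}
By Lemma~\ref{L2.3} we obtain $\frac12p_1\,\eta\,\Exp N\le\eta+5C_0/K$. As $K$ is
arbitrary, \eqref{PT2.6A} holds.

\smallskip\noindent\textbf{Step 3.}
By \eqref{PT2.6A}, $\Exp\langle W-W'\rangle_\infty=2\delta\,\Exp N\to0$. So
$X'_t\to X_t$ in probability for each $t$, by Lemma~\ref{L2.5}. Since $X_t\ne0$ a.s.\
for a.e.\ $t$, both $\Exp\,u(D_T)$ and $\Exp\int_0^T\chi_t\,\D t$ tend to zero. Apply
\eqref{EL2.4A} on $[\hat\tau_i\wedge T,\tau_{i+1}\wedge T]$, integrate over $\lambda>1$, and
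sum over $i$. This gives
\begin{equation*}
\Exp\int_{\mathcal{G}}\chi_t\,\frac{\E^{-\abs{D_t}}}{\abs{D_t}}\,\D t\le
\Exp\sum_i\bigl[u(D_{\tau_{i+1}\wedge T})-u(D_{\hat\tau_i\wedge T})\bigr]
+\cJ(Y)\,\Exp\int_0^T\chi_t\,\D t\,.
\end{equation*}
In the sum, the terms with $\hat\tau_i\ge T$ vanish, and those with $\tau_{i+1}\le T$ are at
most $\delta$. There is at most one other term, and it does not exceed $u(D_T)$. So the
sum is at most $\delta N+u(D_T)$. Using $1/r\le1+\E^{-r}/r$, we conclude that
\begin{equation}\label{PT2.6B}
\Exp\int_{\mathcal{G}}\frac{\chi_t}{\abs{D_t}}\,\D t\to0\qquad\text{as }\delta\searrow0\,.
\end{equation}

\smallskip\noindent\textbf{Step 4.}
We have $U^\theta_{t_0}=X_{t_0}$. Apply Lemma~\ref{L2.2}(c) on $[t_0,T]$, and
Lemma~\ref{L2.2}(b) on each interval $[\tau_i,\tau_i+2\delta]$ with $\tau_i<T$. For small
$\varepsilon$ we get
\begin{equation*}
p_0r_*\le\Exp\int_{t_0}^T\varphi_\varepsilon(U^\theta_t)\,\D t
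\le\Exp\int_{\mathcal{G}}\varphi_\varepsilon(U^\theta_t)\,\D t+\sqrt2\,C_0\,\eta\,\Exp N\,.
\end{equation*}
Integrate over $\theta\in[0,1]$ and let $\varepsilon\searrow0$. Since
$\abs{D}>\vartheta$ on $\mathcal{G}$, \eqref{EL2.3A} and bounded convergence yield
\begin{equation*}
p_0r_*\le\Exp\int_{\mathcal{G}}\frac{\chi_t}{\abs{D_t}}\,\D t+\sqrt2\,C_0\,\eta\,\Exp N\,.
\end{equation*}
The left-hand side is positive and does not depend on $\delta$. This contradicts
\eqref{PT2.6A} and \eqref{PT2.6B}, and completes the proof.
\end{proof}

\begin{remark}\label{R2.7}
The theorem applies to \eqref{E-sde} in any dimension when $b$, $\sigma$ and $g$ do not
depend on $x$, and $v$ takes one value on a half-space $\{\langle e,x\rangle>0\}$ and
another on its complement. Normalize $e$ so that $\abs{\sigma^{\mathsf T}e}=1$. Then
$\langle e,X\rangle$ solves \eqref{E-thr}, and together with the noise it determines $X$.
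In part (b), we include in $\Xi$ the measure $\cN$ and the part of $W$ orthogonal to
$\sigma^{\mathsf T}e$.
\end{remark}

\subsection{Explicit forms of the test}\label{S2.4}
Let $\nu$ be the L\'evy measure of $Y$, and set
\begin{equation*}
\psi(\lambda)\df\int_{\abs{y}\le1}\abs{\lambda y}\wedge\abs{\lambda y}^2\,\nu(\D y)\,.
\end{equation*}

\begin{corollary}\label{C2.8}
In the setting of Theorem~\ref{T2.6}, the following hold.
\begin{itemize}
\item[\textup{(a)}] If $Y$ is symmetric, or has bounded variation, or has no negative
jumps, then \eqref{E-thr} is strongly well posed.
\item[\textup{(b)}] Let $Y$ be strictly stable of index $\beta\in(0,2)$, with L\'evy
density $c_\pm\abs{y}^{-1-\beta}$ for $\pm y>0$. Then $\cJ(Y)<\infty$ if and only if
$\beta>1$ and $c_->c_+$.
\item[\textup{(c)}] Let $Y$ have unbounded variation and no positive jumps. Then
$\cJ(Y)<\infty$ if and only if
\begin{equation}\label{EC2.8A}
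\int_1^\infty\frac{\psi(\lambda)}{\lambda^3}\int_1^\lambda\frac{k^2}{\psi(k)^2}\,\D k\,\D\lambda<\infty\,.
\end{equation}
If in addition $\int_{\abs{y}\le1}\abs{y}^p\,\nu(\D y)<\infty$ for some $p<2$, then
\eqref{EC2.8A} is equivalent to $\int_1^\infty\D\lambda/\psi(\lambda)<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
The Fourier integral in \eqref{E-Phi}, and the inequality $\abs{I-I'}\le I+I'$, give
respectively
\begin{equation}\label{PC2.8A}
\Phi_\lambda(0)\ge\frac{c\,\hat\kappa(\lambda)}{\lambda\,\kappa(\lambda)}\,,\qquad
\Phi_\lambda(0)\ge\frac1{\kappa(\lambda)\hat\kappa(\lambda)}\,,\qquad\lambda\ge1\,.
\end{equation}
If $Y$ is symmetric, then $\kappa=\hat\kappa$. If it has bounded variation, then
$\Exp[1-\E^{-\lambda\abs{Y_t}}]\le1\wedge C\lambda t$, so
$\kappa(\lambda)\hat\kappa(\lambda)\le C\lambda$ by \eqref{E-WH}. If it has unbounded
variation and no negative jumps, then $I$ is exponential, so
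$\hat\kappa(\lambda)\ge c\kappa(\lambda)$ by \eqref{E-growth}. In each case
$\Phi_\lambda(0)\ge c/\lambda$, which proves (a).

In (b) we may assume that $\beta\ge1$. Let $\rho\df\Prob(Y_1>0)$. By the scaling of the
ladder processes \cite[Chapter~VIII]{Be96}, we have
$\abs{\kappa(w)}\asymp(1+\abs{w})^{\beta\rho}$ and
$\abs{\hat\kappa(w)}\asymp(1+\abs{w})^{\beta(1-\rho)}$. Hence \eqref{PC2.8A} gives
$\cJ(Y)=\infty$ if $\rho\le\frac12$ or $\beta=1$. Otherwise, \eqref{E-Phi} gives the
integrable bound
\begin{equation*}
\Phi_\lambda(0)\le C\lambda^{\beta(1-2\rho)-1}\log(1+\lambda)+C\lambda^{-\beta}\,.
\end{equation*}
For $\beta>1$, the inequality $\rho>\frac12$ is equivalent to $c_->c_+$.

For (c), let $m(\lambda)\df\psi(\lambda)/\lambda$ and $n(\lambda)\df\lambda/m(\lambda)$. Both
functions are continuous and nondecreasing, and $m(\lambda)\to\infty$. The Laplace
exponent of $Y$ satisfies
\begin{equation*}
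\Lambda(w)=\int_{[-1,0)}(\E^{wy}-1-wy)\,\nu(\D y)+O(1+\abs{w})\,,\qquad\re w\ge0\,.
\end{equation*}
For $s>0$, the functions $1-\cos s$ and $s-\sin s$ are nonnegative. Their sum is
comparable to $s\wedge s^2$, and so is $\E^{-s}-1+s$. Hence
$\Lambda(\lambda)\asymp\abs{\Lambda(i\lambda)}\asymp\psi(\lambda)$ for large $\lambda$. With
$w_0>0$ the root of $\Lambda(w_0)=1$, the factors are $\kappa(w)=1+w/w_0$ and
$\hat\kappa(w)=w_0(\Lambda(w)-1)/(w-w_0)$; see \cite[Chapter~VII]{Be96}. Thus
$\hat\kappa(\lambda)\asymp\abs{\hat\kappa(i\lambda)}\asymp m(\lambda)$ for $\lambda\ge1$.
Since $m$ is nondecreasing, \eqref{E-Phi} gives
\begin{equation*}
\lambda\,\Phi_\lambda(0)\asymp K(\lambda)\df\frac1{n(\lambda)}\int_1^\lambda\frac{\D k}{m(k)^2}\,,
\qquad\lambda\ge2\,,
\end{equation*}
and this proves the first assertion. Clearly $K(\lambda)\ge1/(2m(\lambda))$ for
$\lambda\ge2$, so \eqref{EC2.8A} implies $\int_1^\infty\D\lambda/\psi(\lambda)<\infty$. For the
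converse, note that $p>1$, and let $a\df1-p/2$. Then $n(\lambda)\ge c\lambda^{2a}$. Since
$k=m(k)n(k)$, we have $m^{-2}\,\D k=n\,m^{-2}\,\D m+m^{-1}\,\D n$. Splitting the integral
at $\lambda^a$, we obtain
\begin{equation*}
K(\lambda)\le C\lambda^{-a}+\frac2{m(\lambda^a)}\,,\qquad\text{and}\qquad
\int_1^\infty\frac{\D\lambda}{\lambda\,m(\lambda^a)}=\frac1a\int_1^\infty\frac{\D k}{\psi(k)}\,.
\end{equation*}
This completes the proof.
\end{proof}

\begin{remark}
Two classical tests appear in (c). The condition $\int^\infty\D\lambda/\psi<\infty$ is
Grey's test for the extinction of a continuous-state branching process \cite{Gr74}.
The condition $\int^\infty\lambda^{-3}\psi\,\D\lambda<\infty$, which \eqref{EC2.8A} also
implies, is Bertoin's test for the existence of points of increase \cite{Be91}. These
account for the two transitions in Example~\ref{Ex1.2}, where $Y=-L$.
\end{remark}

\section{A general model with controlled jumps}\label{S3}
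We return to \eqref{E-sde}, with $d$, $\varPi$ and $\gamma\in L^2(\varPi)$ fixed. By a
\emph{model} we mean a choice of $\Act$, $b$, $\sigma$ and $g$ that satisfies
Assumption~\ref{A1.1}.

\subsection{Piecewise constant controls}\label{S3.1}

\begin{definition}
A stationary Markov control $v$ is \emph{piecewise constant} if there exist
$h_1,\dotsc,h_k\in C^2(\RR^d)$, with $\nabla h_j\ne0$ on $\{h_j=0\}$, such that $v(x)$
depends only on the indicators $\Ind_{\{h_j(x)>0\}}$, $j=1,\dotsc,k$.
\end{definition}

The switching surfaces may be curved and may intersect. Let
\begin{equation*}
\psi_\gamma(\lambda)\df\lambda+\int_{\RR^m_*}(\lambda\gamma)\wedge(\lambda\gamma)^2\,\D\varPi\,.
\end{equation*}

\begin{theorem}\label{T3.2}
If $\int_1^\infty\D\lambda/\psi_\gamma(\lambda)=\infty$, then \eqref{E-sde} is strongly
well posed for every model and every piecewise constant control. If the integral is
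finite, and $\int(1\wedge\gamma^p)\,\D\varPi<\infty$ for some $p<2$, then for some model
and some piecewise constant control there is no strong solution from any initial point.
\end{theorem}

\begin{proof}
For the second assertion take two actions, $b=0$, and $\sigma$ the identity. Let the
jump coefficient be $\gamma(\xi)e_1$ under the action used on $\{x_1\le0\}$, and zero
under the other. Then $Y=-\int\gamma\,\D\widetilde\cN$ has no positive jumps. We have
$\psi_\gamma(\lambda)=\psi(\lambda)+O(\lambda)$, and $\psi_\gamma(\lambda)/\lambda\to\infty$
because the integral is finite. So $Y$ has unbounded variation and
$\psi\asymp\psi_\gamma$ on $[1,\infty)$. The assertion follows from
Corollary~\ref{C2.8}(c), Theorem~\ref{T2.6} and Remark~\ref{R2.7}.

We turn to the first assertion. Let $X$, $X'$ be solutions with the same noise and
initial point. Let $D\df X-X'$, and let $\chi_t$ be the indicator of
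$\{v(X_{t-})\ne v(X'_{t-})\}$. Fix $R>0$. By compactness there exist $c>0$ and
$\zeta\in(0,1)$ such that, for each $h\in\{h_1,\dotsc,h_k\}$ and $\theta\in[0,1]$,
\begin{equation*}
\bigl|\theta\,\sigma^{\mathsf T}\nabla h(x)+(1-\theta)\,\sigma^{\mathsf T}\nabla h(x')\bigr|^2\ge c
\end{equation*}
whenever $\abs{x}\vee\abs{x'}\le R$, $\abs{x-x'}\le\zeta$ and
$\abs{\theta h(x)+(1-\theta)h(x')}\le\zeta$. Let $\tau$ be the first time at which
$\abs{X}\vee\abs{X'}\ge R$ or $\abs{D}\ge\zeta$. Modify $h$ on $\{\abs{x}>R+1\}$ so that
it has compact support. Then $U^\theta\df\theta h(X)+(1-\theta)h(X')$ is a bounded
semimartingale whose drift is bounded up to time $\tau$. Apply It\^o's formula to
$f_\varepsilon(U^\theta)$ and discard the jump terms, which are nonnegative by convexity.
For $\varepsilon\le\zeta$ we obtain
\begin{equation}\label{PT3.2A}
\Exp\int_0^{t\wedge\tau}\varphi_\varepsilon(U^\theta_s)\,\D s\le C(R,t)\,.
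\end{equation}
If exactly one of $h(X_s)$ and $h(X'_s)$ is positive, then
\begin{equation*}
\liminf_{\varepsilon\searrow0}\int_0^1\varphi_\varepsilon(U^\theta_s)\,\D\theta
\ge\frac1{2\abs{h(X_s)-h(X'_s)}}\ge\frac c{\abs{D_s}}\,.
\end{equation*}
Summing over the surfaces and using Fatou's lemma, we get
\begin{equation}\label{PT3.2B}
\Exp\int_0^{t\wedge\tau}\frac{\chi_s}{\abs{D_s}}\,\D s<\infty\,.
\end{equation}

For $\varepsilon\in(0,1)$ define
\begin{equation*}
\varpi(r)\df r+\int\frac{r\gamma^2}{r+\gamma}\,\D\varPi\,,\qquad
\Theta_\varepsilon(r)\df\int_\varepsilon^r\frac{\D s}{\varpi(s)}\,,\qquad
r_\varepsilon(x)\df\sqrt{\varepsilon^2+\abs{x}^2}\,.
\end{equation*}
The function $\varpi$ is smooth and increasing on $(0,\infty)$, and
$\varpi(r)\asymp r^2\psi_\gamma(1/r)$. Thus $\Theta_\varepsilon$ is concave, and
$\int_0^1\D r/\varpi(r)=\infty$. We have $\abs{\nabla r_\varepsilon}\le1$, the eigenvalues
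of $\nabla^2r_\varepsilon$ lie in $[0,1/r_\varepsilon]$, and
\begin{equation*}
0\le r_\varepsilon(x+y)-r_\varepsilon(x)-\langle y,\nabla r_\varepsilon(x)\rangle
\le2\abs{y}\wedge\frac{\abs{y}^2}{2r_\varepsilon(x)}\,.
\end{equation*}
We estimate the drift of $r_\varepsilon(D)$ before time $\tau$. If $\chi=0$, it is at most
$Cr_\varepsilon(D)$ by the Lipschitz conditions. If $\chi=1$, the two drifts differ by
at most $C$ and the two jumps by at most $2\gamma$, so it is at most
\begin{equation*}
C+\int\frac{8\gamma^2}{r_\varepsilon(D)+\gamma}\,\D\varPi\le
C\,\frac{\varpi(r_\varepsilon(D))}{\abs{D}}\,.
\end{equation*}
By It\^o's formula and the concavity of $\Theta_\varepsilon$,
\begin{equation*}
\Exp\,\Theta_\varepsilon\bigl(r_\varepsilon(D_{t\wedge\tau})\bigr)\le
C\,\Exp\int_0^{t\wedge\tau}\Bigl(1+\frac{\chi_s}{\abs{D_s}}\Bigr)\D s\,.
\end{equation*}
The right-hand side is finite by \eqref{PT3.2B}, and does not depend on $\varepsilon$.
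Since $0\le\Theta_\varepsilon(r_\varepsilon(x))\to\infty$ for $x\ne0$ as
$\varepsilon\searrow0$, we have $D_{t\wedge\tau}=0$ a.s. So $X=X'$ until they leave the
ball of radius $R$, and pathwise uniqueness follows.

For weak existence, write $b(x,v(x))$ and $g(x,v(x),\xi)$ as multilinear functions of the
indicators $\Ind_{\{h_j>0\}}$, and replace these by $1\wedge nh_j^+$. The new coefficients
are locally Lipschitz and obey the same growth bounds, so the solutions $X^n$ exist and
are tight. The proof of \eqref{PT3.2A}, with $X=X'=X^n$, shows that the expected time
spent in $\{\abs{h_j}<\varepsilon\}$, up to time $t$ and before leaving a given ball, is
$O(\varepsilon)$ uniformly in $n$. We conclude as in the proof of Theorem~\ref{T2.6}.
\end{proof}

\subsection{Arbitrary Markov controls}\label{S3.2}

\begin{theorem}\label{T3.3}
If $\varPi(\gamma>0)<\infty$, then \eqref{E-sde} is strongly well posed for every model
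and every stationary Markov control. Otherwise, for some model and some stationary
Markov control there is no strong solution from any initial point.
\end{theorem}

\begin{proof}
The first assertion is known: between the jumps, the equation is a nondegenerate diffusion
with measurable drift, to which \cite{GK96} applies (see \cite[Section~4.3]{ACPZ19} and
\cite[Section~1.2]{AB22}).

Let $\varPi(\gamma>0)=\infty$. Choose disjoint sets $A_n$, $n\ge1$, on each of which
$\gamma$ is bounded away from zero, whose masses $\lambda_n\df\varPi(A_n)<\infty$ satisfy
$\lambda_1\ge2$ and $\lambda_{n+1}\ge2^{n+5}\lambda_n^2$. Choose negative integer powers of
two $y_n\le\inf_{A_n}\gamma$ with $y_{n+1}\le\lambda_{n+1}^{-6}y_n$. Let
$\Act=\{0,1\}^{\NN}$, let $\sigma$ be the identity, and set
\begin{equation*}
g=\sum_nz_ny_n\Ind_{A_n}(\xi)\,e_1\,,\qquad b=\sum_nz_ny_n\lambda_n\,e_1\,,\qquad
v_n(x)=\Bigl\lfloor\frac{x_1}{y_{n+1}}\Bigr\rfloor\bmod2\,.
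\end{equation*}
From now on $X$, $W$ and $x$ denote first coordinates. Let $T_n$ be the set of times in
$(0,1]$ at which $\cN$ has a mark in $A_n$, and let
$a_n\df(v_n(X_{s-}))_{s\in T_n}\in\{0,1\}^{T_n}$. Then
\begin{equation}\label{PT3.3A}
X_t=x+W_t+\sum_ny_n\sum_{s\in T_n,\,s\le t}a_n(s)\,,\qquad t\le1\,.
\end{equation}
Suppose that the solution is strong. Fix $k\ge2$, let $\varepsilon\df\sqrt{y_ky_{k+1}}$ and
$W'\df\sqrt{1-\varepsilon^2}\,W+\varepsilon B$, and use primes for the objects built from
$(W',\Xi)$. By Lemma~\ref{L2.5}, $\Prob(a_1'=a_1)\to1$ as $k\to\infty$. We show that
this is impossible.

We compute with the vectors $a_n$ modulo $2$. For $s\in T_n$, let
$w_n(s)\df\lfloor(x+W_s)/y_{n+1}\rfloor$, and define a linear map
$M_n\colon\{0,1\}^{T_{n+1}}\to\{0,1\}^{T_n}$ by
$(M_na)(s)\df\sum_{s'\in T_{n+1},\,s'<s}a(s')$. A Gaussian variable of variance at least
$s/2$ has, modulo $y$, a density bounded by $y^{-1}+s^{-1/2}$. Consider three events.

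The event $E_1$ is that, for all $n$, each point of $T_n$ is separated from the preceding
point of $T_n\cup\{0\}$ by a point of $T_{n+1}$. On $E_1$ every $M_n$ is onto, and
$\Prob(E_1^c)\le\sum_n\lambda_n(\lambda_n+1)/\lambda_{n+1}\le\frac1{16}$.

The event $E_2$ is that, for all $n$ and $s\in T_n$, no multiple of $y_{n+1}$ lies in
$x+W'_s+\bigl(0,\sum_{j\ge n+2}y_j\,\#T_j\bigr]$. By the bound on the density,
$\Prob(E_2^c)\le\sum_n3\lambda_ny_{n+1}^{-1}\sum_{j\ge n+2}y_j\lambda_j\le\frac1{16}$.
Since $y_1,\dotsc,y_n$ are even multiples of $y_{n+1}$, \eqref{PT3.3A} shows that
$a'_n=M_na'_{n+1}+w'_n$ for all $n$ on $E_2$.

The event $E_3$ is that $w'_n=w_n$ for all $n<k$. As $W_s+W'_s$ and $W_s-W'_s$ are
independent, the same bound gives
$\Prob(E_3^c)\le C\varepsilon\sum_{n<k}\lambda_n/y_{n+1}\le Ck\lambda_k\lambda_{k+1}^{-3}\to0$.

Let $\tilde a\df M_ka'_{k+1}+w'_k$. On $E_2\cap E_3$, the vector $a'_1$ is the image of
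$\tilde a$ under the composition of the maps $a\mapsto M_na+w_n$, $n<k$. This affine map
depends only on $(W,\Xi)$, and is onto on $E_1$. Condition on $(W,\Xi)$, in $E_1$. For
$s\in T_k$, let $\bar s$ be the last point of $T_{k+1}$ before $s$. Then
$(M_ka'_{k+1})(s)$ and the coordinates of $\tilde a$ that precede $s$ are determined by $B$
on $[0,\bar s]$. Given this path, $w'_k(s)$ is a fair coin up to an error of at most
$Cy_{k+1}/(\varepsilon\sqrt{s-\bar s})$. So the conditional law of $\tilde a$ is uniform, up
to an error in total variation whose mean is at most
$C\lambda_k\sqrt{\lambda_{k+1}}\,y_{k+1}/\varepsilon\to0$. An affine surjection preserves
uniformity, and $a_1$ is a function of $(W,\Xi)$. Hence
\begin{equation*}
\limsup_{k\to\infty}\,\Prob(a'_1=a_1)\le\tfrac12+\Prob(T_1=\varnothing)+\tfrac18
\le\tfrac58+\E^{-2}<1\,,
\end{equation*}
which is the desired contradiction.
\end{proof}

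\section{The ergodic and discounted control problems}\label{S4}
Let $L$ be as in Section~\ref{S2} and square integrable. Denote by $b_\pm$ and $s_\pm$ the
mean and the variance of $L_1^\pm$, and assume that $b_+<0<b_-$. An \emph{admissible
control} is a predictable process $Z$ with values in $\Act=\{+,-\}$, on a filtered space
as in Section~\ref{S1.1}. The state evolves by
\begin{equation*}
\D X_t=\D W_t+\Ind_{\{Z_t=+\}}\,\D L^+_t+\Ind_{\{Z_t=-\}}\,\D L^-_t\,,\qquad X_0=x\,,
\end{equation*}
and we write $\Ag_z$ for its generator under the action $z$. The running cost is a
piecewise linear holding cost plus a charge for the action,
\begin{equation*}
\rc(x,\pm)\df2\abs{b_+}\,x^++2b_-\,x^-+s_\mp\,.
\end{equation*}
It is near-monotone in the sense of \cite{ACPZ19}. With $V(x)\df x^2$ and
$\varrho_*\df1+s_++s_-$, we have
\begin{equation}\label{E-HJB}
\Ag_zV(x)+\rc(x,z)=\varrho_*+\Delta(x,z)\,,\qquad\Delta(x,\pm)\df2(b_--b_+)\,x^\mp\,.
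\end{equation}
So $V$ is a classical solution of the ergodic HJB equation
$\min_z[\Ag_zV+\rc(\cdot,z)]=\varrho_*$. The minimum is attained by the control $v_*$ which
equals $+$ on $(0,\infty)$ and $-$ elsewhere, and its closed-loop equation is
\eqref{E-thr}.

\begin{theorem}\label{T4.1}
Under these hypotheses, the following hold for every $x\in\RR$.
\begin{itemize}
\item[\textup{(a)}] The minimum of$\limsup_{T\to\infty}\frac1T\,\Exp\int_0^T\rc(X_t,Z_t)\,\D t$ over admissible controls is
$\varrho_*$. It is attained by a strong solution under some stationary Markov control if and
only if $\cJ(Y)=\infty$.
\item[\textup{(b)}] For $\alpha>0$, the infimum of
$\Exp\int_0^\infty\E^{-\alpha t}\bigl(\rc(X_t,Z_t)+\alpha X_t^2\bigr)\D t$ over controls
adapted to $(W,L)$ is $x^2+\varrho_*/\alpha$. It is attained by such a control if and only if
$\cJ(Y)=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
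By \eqref{E-HJB} and It\^o's formula, every solution of \eqref{E-thr} satisfies
$\Exp\int_0^T\rc\,\D t\le x^2+\varrho_*T$. Now take any admissible control with finite
ergodic cost. Its mean empirical measures on $\RR\times\Act$ are tight. Let $\pi$ be a limit
point along some sequence $T_n\to\infty$. Then the cost is at least $\pi(\rc)$, and
$\int\Ag_zf(y)\,\pi(\D y,\D z)=0$ for $f\in C_c^2(\RR)$. Choose $f$ equal to $V$ near the
origin, and let $f^j\df j^2f(\cdot/j)$. We have $\Ag_zf^j\to\Ag_zV$ pointwise and
$\abs{\Ag_zf^j(y)}\le C(1+\abs{y})$. So dominated convergence and \eqref{E-HJB} give
$\pi(\rc)=\varrho_*+\pi(\Delta)$. Hence the minimum is $\varrho_*$, and $\pi(\Delta)=0$ if
the control is optimal.

Suppose that the optimal control is given by a stationary Markov control $v$, and let $\mu$
be the first marginal of $\pi$. By Lemma~\ref{L2.2}(b), the first marginals of the mean
empirical measures have uniformly bounded densities for $T\ge1$. Therefore they converge to
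$\mu$ against bounded Borel functions, $\mu$ has a density $p$, and
\begin{equation*}
\int_\RR\bigl(1\wedge\Delta(y,v(y))\bigr)\,p(y)\,\D y=\pi(1\wedge\Delta)=0\,.
\end{equation*}
Let $r_*=c_0\sqrt{t_*}$. Apply Lemma~\ref{L2.2}(c) on $[s,s+t_*]$, average over
$s\in[0,T_n]$, and let $n\to\infty$ and then $\varepsilon\searrow0$. This gives
$t_*\,p(a)\ge r_*\,\mu\bigl((a-r_*,a+r_*)\bigr)$ for a.e.\ $a$. So $p>0$ a.e.\ within distance
$r_*$ of the support of $\mu$, which forces $p>0$ a.e.\ on $\RR$. It follows that $v=v_*$ a.e.
Since $X$ spends no time in a null set, it solves \eqref{E-thr}. Part (a) now follows from
Theorem~\ref{T2.6}.

Under any admissible control, $\Exp X_t^2$ grows at most quadratically. By \eqref{E-HJB},
the discounted cost therefore equals
\begin{equation*}
x^2+\frac{\varrho_*}\alpha+\Exp\int_0^\infty\E^{-\alpha t}\Delta(X_t,Z_t)\,\D t\,.
\end{equation*}
The control which equals $v_*(X_{j\delta})$ on $(j\delta,(j+1)\delta]$ is adapted to $(W,L)$.
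It satisfies $\Delta(X_t,Z_t)\le2(b_--b_+)\abs{X_t-X_{j\delta}}$ on that interval, so the last
term is $O(\sqrt\delta)$. This identifies the infimum. A control attains it if and only if
$Z_t=v_*(X_{t-})$ a.s.\ for a.e.\ $t$, in which case $X$ solves \eqref{E-thr}. If the control is
adapted to $(W,L)$, then so is $X$. Part (b) follows from Theorem~\ref{T2.6}.
\end{proof}

\begin{example}
Let $L^+_t=-t$ and $L^-_t=t+J_t$, where $J$ is a compensated sum of jumps with L\'evy density
$y^{-1-\beta}$ on $(0,1)$. The controller either admits a stream of work, or pays to block it
and drain the system. The holding cost is $2\abs{x}$. By Corollary~\ref{C2.8}, the discounted
problem has an optimal control adapted to the noise for $\beta\le1$, and has none for
$1<\beta<2$. In the second case, no optimal stationary Markov control for the ergodic problem
has a strong solution.
\end{example}

\section{Concluding remarks}
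Once the jumps are controlled and the L\'evy measure is infinite, a nondegenerate Wiener process
no longer makes the strong and the weak formulations of a control problem interchangeable.
Theorem~\ref{T4.1} shows that the smoothness of the HJB solution and the uniqueness of the
minimizing action off a single point do not help. An extension of the theory in \cite{ACPZ19}
to such models must either work with weak solutions, or restrict the jumps and the controls, for
instance as in Theorem~\ref{T3.2}.

Two questions are left open. The exact test \eqref{E-test} is proved for a flat switching surface
and coefficients which depend on the state only through the control, and we do not know whether it
is unchanged by the addition of a Lipschitz drift. Also, the necessity of the condition in
Theorem~\ref{T3.2} is proved only for jumps of index less than two. By Example~\ref{Ex1.2}, Grey's
integral alone does not decide the threshold equation at index two, so that case requires a
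different construction or a different condition.

\begin{thebibliography}{99}\small
\bibitem{AB22} A.~Arapostathis and A.~Biswas, \emph{Risk-sensitive control for a class of
diffusions with jumps}, Ann. Appl. Probab., 32 (2022); arXiv:1910.05004.
\bibitem{ACPZ19} A.~Arapostathis, L.~Caffarelli, G.~Pang, and Y.~Zheng, \emph{Ergodic control of
a class of jump diffusions with finite L\'evy measures and rough kernels}, SIAM J. Control
Optim., 57 (2019), pp.~1516--1540.
\bibitem{Ba82} M.~T. Barlow, \emph{One-dimensional stochastic differential equations with no
strong solution}, J. London Math. Soc. (2), 26 (1982), pp.~335--347.
\bibitem{BBC04} R.~F. Bass, K.~Burdzy, and Z.-Q. Chen, \emph{Stochastic differential equations
driven by stable processes for which pathwise uniqueness fails}, Stochastic Process. Appl.,
111 (2004), pp.~1--15.
\bibitem{BO08} R.~Belfadli and Y.~Ouknine, \emph{On the pathwise uniqueness of solutions of
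stochastic differential equations driven by symmetric stable L\'evy processes}, Stochastics,
80 (2008), pp.~519--524.
\bibitem{Be91} J.~Bertoin, \emph{Increase of a L\'evy process with no positive jumps},
Stochastics Stochastics Rep., 37 (1991), pp.~247--251.
\bibitem{Be96} J.~Bertoin, \emph{L\'evy Processes}, Cambridge University Press, 1996.
\bibitem{Fo13} N.~Fournier, \emph{On pathwise uniqueness for stochastic differential equations
driven by stable L\'evy processes}, Ann. Inst. Henri Poincar\'e Probab. Stat., 49 (2013),
pp.~138--159.
\bibitem{FL10} Z.~Fu and Z.~Li, \emph{Stochastic equations of non-negative processes with jumps},
Stochastic Process. Appl., 120 (2010), pp.~306--330.
\bibitem{Gr74} D.~R. Grey, \emph{Asymptotic behaviour of continuous time, continuous state-space
branching processes}, J. Appl. Probab., 11 (1974), pp.~669--677.
\bibitem{GK96} I.~Gy\"ongy and N.~Krylov, \emph{Existence of strong solutions for It\^o's
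stochastic equations via approximations}, Probab. Theory Related Fields, 105 (1996),
pp.~143--158.
\bibitem{Ke74} J.~H.~B. Kemperman, \emph{The oscillating random walk}, Stochastic Process. Appl.,
2 (1974), pp.~1--29.
\bibitem{Ko82} T.~Komatsu, \emph{On the pathwise uniqueness of solutions of one-dimensional
stochastic differential equations of jump type}, Proc. Japan Acad. Ser. A, 58 (1982),
pp.~353--356.
\bibitem{Ku11} T.~G. Kurtz, \emph{Equivalence of stochastic equations and martingale problems},
in Stochastic Analysis 2010, Springer, 2011, pp.~113--130.
\bibitem{Ku14} T.~G. Kurtz, \emph{Weak and strong solutions of general stochastic models},
Electron. Commun. Probab., 19 (2014), no.~58.
\bibitem{KL10} A.~E. Kyprianou and R.~L. Loeffen, \emph{Refracted L\'evy processes}, Ann. Inst.
Henri Poincar\'e Probab. Stat., 46 (2010), pp.~24--44.
\bibitem{LG83} J.-F. Le~Gall, \emph{Applications du temps local aux \'equations diff\'erentielles
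stochastiques unidimensionnelles}, in S\'eminaire de Probabilit\'es XVII, Lecture Notes in
Math. 986, Springer, 1983, pp.~15--31.
\bibitem{LM11} Z.~Li and L.~Mytnik, \emph{Strong solutions for stochastic differential equations
with jumps}, Ann. Inst. Henri Poincar\'e Probab. Stat., 47 (2011), pp.~1055--1067.
\bibitem{LP12} Z.~Li and F.~Pu, \emph{Strong solutions of jump-type stochastic equations},
Electron. Commun. Probab., 17 (2012); arXiv:1205.1085.
\bibitem{Na72} S.~Nakao, \emph{On the pathwise uniqueness of solutions of one-dimensional
stochastic differential equations}, Osaka J. Math., 9 (1972), pp.~513--518.
\bibitem{NY19} K.~Noba and K.~Yano, \emph{Generalized refracted L\'evy process and its application
to exit problem}, Stochastic Process. Appl., 129 (2019), pp.~1697--1725.
\bibitem{PSX21} P.~Przyby{\l}owicz, M.~Sz\"olgyenyi, and F.~Xu, \emph{Existence and uniqueness of
solutions of SDEs with discontinuous drift and finite activity jumps}, arXiv:2010.01955.
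\bibitem{Sa99} K.~Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge
University Press, 1999.
\bibitem{Ts75} B.~Tsirelson, \emph{An example of a stochastic differential equation having no
strong solution}, Theory Probab. Appl., 20 (1975), pp.~416--418.
\bibitem{Ts97} B.~Tsirelson, \emph{Triple points: from non-Brownian filtrations to harmonic
measures}, Geom. Funct. Anal., 7 (1997), pp.~1096--1142.
\bibitem{Ve80} A.~Yu. Veretennikov, \emph{On strong solutions and explicit formulas for solutions
of stochastic integral equations}, Mat. Sb., 111 (1980), pp.~434--452.
\bibitem{XZ20} L.~Xie and X.~Zhang, \emph{Ergodicity of stochastic differential equations with
jumps and singular coefficients}, Ann. Inst. Henri Poincar\'e Probab. Stat., 56 (2020),
pp.~175--229.
\bibitem{XZZ19} J.~Xiong, J.~Zheng, and X.~Zhou, \emph{Unique strong solutions of L\'evy processes
driven stochastic differential equations with discontinuous coefficients}, arXiv:1612.05875.
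\bibitem{Zv74} A.~K. Zvonkin, \emph{A transformation of the phase space of a diffusion process
that removes the drift}, Math. USSR-Sb., 22 (1974), pp.~129--149.
\end{thebibliography}

\end{document}
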